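# How Manipulable Must Bitcoin's Fee Market Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A fee mechanism can be attacked from two sides: users can shade their bids, and the miner can add fake ones. The monopolistic auction resists the second attack and the RSOP auction resists the first. We ask whether some other mechanism leaves less to be gained in total. We consider one block with a Poisson number of users whose values are i.i.d. with finite mean, and we add the users' ex-post discounts to the miner's gain. Among mechanisms that have no block size cap, burn no fees, and are asymptotically truthful and revenue optimal, we show: (i) the infimum of this total is exactly the expected monopolistic revenue minus the optimal posted-price revenue; (ii) when block times are exponential, the monopolistic auction is within a factor $4+\epsilon$ of the infimum, plus $O_\epsilon(1)$ fees, for every distribution and arrival rate, and $4$ is tight; (iii) for values in $(0,1]$ and $n\to\infty$ expected users, its factor is $4/3$ on smooth distributions, and its worst-case total $\sqrt{n/2\pi}$ is optimal, including the constant. On smooth one-parameter families, a lower bound of order $n^{1/3}$ on the total gain plus the revenue loss persists even with burning and a limit on fake bids.

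## 1 Introduction

In Bitcoin, the auction for space in a block is run by the miner, who also receives the proceeds. A fee mechanism must therefore give good incentives to the auctioneer as well as to the bidders. Lavi, Sattath and Zohar [12] examined two candidates. In the *monopolistic auction* [8], the miner charges the single price that maximizes her revenue on the submitted bids. She cannot gain by cheating, but a winning user can obtain a small discount by shading her bid. In the *RSOP auction* [8], the bids are split at random into two sets, and each set is offered the monopolistic price of the other. Now shading is useless, but the miner gains from fake bids.

Each auction removes one temptation and keeps the other. Both temptations are sums of money per block, so they can be added, and we call their sum the *manipulability* of a mechanism. A fixed posted price has manipulability zero, but it does not respond to demand. How small can the manipulability be for a mechanism that has to find the price by itself?

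We call a mechanism *adaptive* if it is asymptotically truthful and revenue optimal on every distribution with finite support. Suppose that blocks have no size cap and that no fees are burned. For a Poisson number of users with i.i.d. values of finite mean, the least manipulability of an adaptive mechanism is exactly
$$G=\text{expected monopolistic revenue}-\text{expected revenue of the best posted price}$$
(Theorem 1). A designer can move this amount between the users and the miner, but cannot remove it.

Our main result is that the monopolistic auction nearly meets this bound on each distribution separately. Suppose that transactions arrive as a Poisson process and that the time between blocks is exponential. Then its manipulability is at most $(4+\epsilon)G$, plus a number of single-transaction fees that depends only on $\epsilon$ (Theorem 2). This holds at every arrival rate and needs neither regularity nor bounded support. The constant $4$ cannot be improved. The proof shows that amplifying the sampling noise in a market raises the monopolistic revenue per user by no more than shrinking the market does, up to a constant number of fees per block.

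For values in $(0,1]$ and a Poisson number of users with mean $n\to\infty$, we obtain exact constants (Theorem 3). In the worst case over distributions, no adaptive mechanism improves on the monopolistic auction by any constant factor. On smooth distributions its manipulability is asymptotically $\frac43G$, whereas that of RSOP is at least $1.529\,G$. This supports the choice that [12] make between the two auctions.

Theorem 1 lets the miner add arbitrarily many fake bids. Our last result limits her to a small fraction of the real ones, allows burning, and gives the designer a smooth one-parameter family that contains the true distribution. With a trusted miner, a truthful mechanism can lose as little as $O(1)$ revenue on such a family. With an untrusted miner, revenue loss and manipulability cannot both be $o(n^{1/3})$ across the family and nearby market sizes (Theorem 4). The monopolistic auction attains this rate.

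**Additional Related Work.** The closest results concern the monopolistic auction alone. Lavi et al. [12] showed that its discounts vanish for distributions with finite support, and Yao [18] showed that the average discount ratio vanishes for every distribution. Deng et al. [6] gave per-user rates $\tilde O(n^{-1/3})$ for values in $[1,D]$ and $\tilde O(n^{-1/2})$ for monotone hazard rate distributions. These bounds do not say whether another mechanism could do better. The attack behind Theorem 1, flooding the auction with fake bids at the monopolistic price, was described for RSOP in [12].

Roughgarden [14] formalized user and miner incentives for fee mechanisms. The impossibility results of Chung and Shi [3], and the approximate versions of Shi, Chung and Wu [16], require resistance to collusion between the miner and users. Our lower bounds involve no collusion. Akbarpour and Li [1] prove a qualitative conflict between bidder and auctioneer incentives when communication is private. Day and Milgrom [5] minimize the sum of the bidders' ex-post gains over core-selecting auctions, and we use the same kind of measure for users. Segal [15] studies how fast a trusted seller can learn the price from the bids.

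The monopolistic revenue also appears in probability theory, as the strength of a bundle of fibres [4]. The $n^{1/3}$ term in its mean is classical [2, 17, 10]. The factor $4/3$ corresponds to an identity of Groeneboom for Brownian motion with parabolic drift; see [9].

**Terminology.** We speak of users and a miner, and keep the notation of [12] where possible. As there, users care only about the next block and the miner is myopic.

**Structure of this paper.** Section 2 presents the model and the lower bound. Section 3 analyzes the monopolistic auction. Section 4 treats large markets and RSOP, and Section 5 treats burning. Section 6 concludes. Appendices A to D contain the remaining proofs.

## 2 The Manipulability of a Fee Mechanism

A bid vector $\mathbf b$ is a finite multiset of positive numbers, and $\mathbf b+\mathbf b'$ denotes a union. Let $\mathrm{num}(\mathbf b,p)$ be the number of bids that are at least $p$. The *monopolistic revenue* is
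$$R(\mathbf b)\equiv\max_{p>0}\ p\cdot \mathrm{num}(\mathbf b,p),$$
and the *monopolistic price* $p^M(\mathbf b)$ is the smallest maximizer. Both are zero if $\mathbf b$ is empty. The monopolistic auction charges $p^M(\mathbf b)$ to every user who bids at least that much.

Values are drawn i.i.d. from a distribution $F$ on $(0,\infty)$ with finite mean. Define
$$q(p)\equiv\Pr(v\ge p),\qquad r(p)\equiv p\,q(p),\qquad r^*\equiv\sup_p r(p).$$
In a *market of size $n$* the number of users is Poisson with mean $n>0$. We write $\mathbf v$ for their values and $\mathbb E_n$ for the expectation. We use the Mecke formula [13, Ch. 4]:
$$\mathbb E_n\sum_i g(v_i,\mathbf v_{-i})=n\,\mathbb E_n\int g(x,\mathbf v)\,dF(x).$$

A *mechanism* takes a bid vector of any length, draws coins $\omega$, and chooses winners and payments. A winner pays a nonnegative amount that is at most her bid, and a loser pays nothing. Transactions are anonymous, so we assume that the coins include a uniform shuffle of the bids. Until Section 5, all payments go to the miner. All functions below are assumed measurable. Let $\mathrm{Rev}_n$ be the expected revenue when everyone is honest.

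Fix the coins and the other users' bids. A user's *strategic price* $s$ is the infimum of her payments over all bids with which she wins, and $s=\infty$ if there are none. A winner's *discount* is her payment minus $s$. Define the *users' gain*
$$U_n\equiv\text{the expected sum of the winners' discounts under truthful bidding.}$$
In the monopolistic auction, a winner's discount is her fee times the discount ratio of [12].

The miner sees the bids, but not the coins. She may delete bids and add fake ones, whose fees she pays to herself. Let $\widehat R(\mathbf b)$ be the supremum of the expected payments she can collect from real users in this way. Define the *miner's gain*
$$M_n\equiv\mathbb E_n\widehat R(\mathbf v)-\mathrm{Rev}_n .$$
The *manipulability* of the mechanism is $U_n+M_n$. If all winners always pay a common price, then $\widehat R\le R$. Hence the monopolistic auction has $M_n=0$. RSOP has $U_n=0$.

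**Definition 1.** A mechanism is *adaptive* if $\mathrm{Rev}_n/n\to r^*$ and $U_n/n\to0$ for every $F$ with finite support.

Both auctions are adaptive, by the law of large numbers and, for the monopolistic auction, Eq. (5) below. Our benchmark is
$$G_n\equiv\mathbb E_nR(\mathbf v)-n r^*\ \ge 0 .$$

**Example 1.** Let the values be $1$ or $\frac12$ with equal probability, and let $N_1$ and $N_2$ count the high and low values. Then $R=\frac12(N_1+N_2)+\frac12(N_1-N_2)_+$, so $G_n\sim\sqrt{n/8\pi}$. Both prices are optimal in advance, and a truthful mechanism earns at most $n/2$. However, a miner who can steer the mechanism to either price will choose the better one after seeing the bids.

In Bitcoin the market size is itself random. Suppose that the users of a block are those who arrived since the previous block, that block times are exponential, and that $m$ users arrive per block on average. The relevant version of a quantity $Q_n$ is then
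$$\overline Q_m\equiv\int_0^\infty Q_{m\tau}\,e^{-\tau}\,d\tau .$$

**Theorem 1.** *For every $F$ with finite mean and every $n>0$, the infimum of $U_n+M_n$ over adaptive mechanisms is $G_n$. Likewise, the infimum of $\overline U_m+\overline M_m$ is $\overline G_m$.*

### 2.1 Proof of Theorem 1

For a user who bids $x$ against the bids $\mathbf w$, define
$$y(x,\mathbf w)\equiv\mathbb E_\omega[s\,\mathbf 1\{\text{she wins}\}],\qquad y^+(x,\mathbf w)\equiv\mathbb E_\omega[s\,\mathbf 1\{s\le x\}],$$
with the conventions $\infty\cdot0=0$ and $r(\infty)=0$. Her expected payment is at least $y$. A winner's bid is at least $s$, so $y\le y^+\le x$. Since $s$ does not depend on $x$, we have $\int y^+dF=\mathbb E_\omega r(s)$. The Mecke formula gives
$$\mathrm{Rev}_n-U_n=n\,\mathbb E_n\!\int y(x,\mathbf v)\,dF(x)\ \le\ n\,\mathbb E_n\mathbb E_\omega\, r(s)\ \le\ nr^*. \tag{1}$$

**Lemma 1.** *In an adaptive mechanism, $\widehat R(\mathbf b)\ge R(\mathbf b)$ for every $\mathbf b$.*

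*Proof.* Assume that $\mathbf b$ is nonempty. Let $p=p^M(\mathbf b)$, and let $\mathbf b'$ consist of the bids that are at least $p$. Choose a distribution $F'$ whose support is the set of values in $\mathbf b'$. Give $p$ so much mass that every higher price has expected revenue at most $p/2$ per user. The optimal revenue per user under $F'$ is then $p$.

Let $\mathbf z$ be a market of size $N$ drawn from $F'$, and let $s$ be the strategic price against $\mathbf z$. By adaptivity and (1), as $N\to\infty$,
$$\int\mathbb E\,y(x,\mathbf z)\,dF'(x)\to p\qquad\text{and}\qquad\Pr(s>p)\to0 .$$
The second limit gives $\mathbb E\,y(x,\mathbf z)\le p+o(1)$ for each $x$ in the support. The first then forces $\mathbb E\,y(x,\mathbf z)\to p$ for each such $x$.

Now let the miner keep $\mathbf b'$ and add $\mathbf z$ as fake bids. The bid $b'_i$ pays at least $\mathbb E\,y(b'_i,\mathbf z+\mathbf b'_{-i})$ in expectation. Adding $\mathbf b'_{-i}$ shifts finitely many independent Poisson counts by constants, while their means tend to infinity. So the total variation distance between $\mathbf z$ and $\mathbf z+\mathbf b'_{-i}$ tends to zero. Since $y(b_i',\cdot)$ is bounded, each bid in $\mathbf b'$ pays at least $p-o(1)$. Thus $\widehat R(\mathbf b)\ge p\cdot\mathrm{num}(\mathbf b,p)=R(\mathbf b)$. ∎

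By Lemma 1 and (1), every adaptive mechanism satisfies
$$U_n+M_n=\mathbb E_n\widehat R-(\mathrm{Rev}_n-U_n)\ge G_n .$$
Integrating over $n$ gives the bound for $\overline G_m$.

For the other direction, post a price $p$ when there are at most $K$ bids, and run the monopolistic auction otherwise. This mechanism is adaptive, and it has $\widehat R\le R$. Revenue and discounts are bounded by $\sum_i v_i$, which is integrable. So as $K\to\infty$ we have $U_n\to0$ and $\mathrm{Rev}_n\to nr(p)$, and likewise for the averaged quantities. Letting $r(p)\to r^*$ completes the proof. ∎

## 3 The Monopolistic Auction

The mechanisms that approach the infimum in Theorem 1 were tailored to $F$ and to the market size. The monopolistic auction knows neither. Write $U^{\rm mon}_n$ for its users' gain, which is its entire manipulability. Let $P_n\equiv\mathbb E_n\,p^M(\mathbf v)$ be the expected fee of one transaction.

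**Theorem 2.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for every $F$ with finite mean and every $m>0$,*
$$\overline U^{\,\rm mon}_m\le(4+\epsilon)\,\overline G_m+C_\epsilon\overline P_m .$$
*This fails if $4$ is replaced by any smaller number. With explicit constants, $\overline U^{\,\rm mon}_m\le 9\,\overline G_m+10\,\overline P_m$.*

An additive term is necessary. If all values equal $1$, then $G_n=0$, but each of $k$ users can save $1/k$.

### 3.1 Proof of Theorem 2

Let $p^S(\mathbf w)$ be the strategic price against $\mathbf w$ in the monopolistic auction. Appendix A proves the following property, which is essentially in [12].

**Property 1.** *A bid $x$ wins against $\mathbf w$ if and only if $x\ge p^S(\mathbf w)$. Moreover, $p^S(\mathbf w)\le p^M(\mathbf w)$ and*
$$p^S(\mathbf w)\cdot\mathrm{num}(\mathbf w,p^S(\mathbf w))\ge R(\mathbf w)-p^S(\mathbf w).$$

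In particular $y=y^+$, so (1) gives
$$U^{\rm mon}_n=\mathbb E_nR(\mathbf v)-n\,\mathbb E_n\,r(p^S(\mathbf v)). \tag{2}$$

Let $\psi(x)\equiv e^{-x}-1+x$. Fix numbers $1<a<c$ and $\lambda>0$ such that
$$c\,\psi(a\lambda)\le\psi(c\lambda). \tag{3}$$
Let $\Pi$ and $\Pi'$ be unit-rate Poisson processes and let $\xi$ be exponential with mean $1/\lambda$, all independent. We compare two processes with mean $t$:
$$X(t)\equiv a\,\Pi(t)-(a-1)t,\qquad Y(t)\equiv c\,\Pi'(t/c).$$
The first describes a market whose noise is amplified by $a$. The second describes a market that is $c$ times smaller, with each user counted $c$ times. Since $X$ can be negative and $Y$ cannot, $Y$ does not dominate $X$ in the convex order. Subtracting $\xi$ repairs this.

**Lemma 2.** *If $\varphi$ is a maximum of finitely many affine functions, then $\mathbb E\varphi(X(t)-\xi)\le\mathbb E\varphi(Y(t)-\xi)$ for all $t\ge0$.*

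*Proof.* Such a $\varphi$ is an affine function plus a nonnegative combination of functions $(x_0-x)_+$. The means agree, so it suffices to treat $\varphi(x)=(x_0-x)_+$. Let $\Psi(x)=\mathbb E\varphi(x-\xi)$. Its derivative is bounded and Lipschitz, and almost everywhere
$$\Psi''(x)=\lambda e^{-\lambda(x-x_0)}\mathbf 1\{x>x_0\}.$$
By Taylor's formula, the generators of $X$ and $Y$ satisfy
$$\begin{aligned}
A_X\Psi(x)&=\Psi(x+a)-\Psi(x)-(a-1)\Psi'(x)=\Psi'(x)+\int_0^\infty(a-u)_+\Psi''(x+u)\,du,\\
A_Y\Psi(x)&=\frac{\Psi(x+c)-\Psi(x)}{c}=\Psi'(x)+\int_0^\infty(1-u/c)_+\Psi''(x+u)\,du .
\end{aligned}$$
Hence $A_Y\Psi(x)-A_X\Psi(x)$ is a positive multiple of
$$\int_{u_0}^\infty k(u)e^{-\lambda u}du,\qquad\text{where } k(u)=(1-u/c)_+-(a-u)_+\ \text{ and }\ u_0=(x_0-x)_+ .$$
Since $1<a<c$, the function $k$ is negative on an initial interval and nonnegative afterwards. If $u_0$ is past that interval, the integral is nonnegative. Otherwise it is at least
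$$\int_0^\infty k(u)e^{-\lambda u}du=\frac{\psi(c\lambda)/c-\psi(a\lambda)}{\lambda^2},$$
which is nonnegative by (3). Therefore, for $0<\tau<t$,
$$\frac{d}{d\tau}\,\mathbb E\,\Psi\big(Y(\tau)+X(t-\tau)\big)=\mathbb E\big[(A_Y-A_X)\Psi\big(Y(\tau)+X(t-\tau)\big)\big]\ge0 .$$
Comparing $\tau=0$ with $\tau=t$ proves the lemma. ∎

We next replace $X$ by $Y$ one increment at a time, as in Lindeberg's method. The same $\xi$ serves every step, so its cost is paid only once.

**Lemma 3.** *For all $0\le t_1\le\dots\le t_d$ and $p_1,\dots,p_d\ge0$,*
$$\mathbb E\max_j\,p_j\big(X(t_j)-\xi\big)\le\mathbb E\max_j\,p_jY(t_j).$$

*Proof.* Put $t_0=0$. For $0\le l\le d$ and $1\le j\le d$, define
$$H_l(j)=\begin{cases}Y(t_j)&j\le l,\\ Y(t_l)+X(t_j)-X(t_l)-\xi&j>l.\end{cases}$$
It suffices to show that $\mathbb E\max_jp_jH_l(j)$ is nondecreasing in $l$.

Condition on $Y$ up to time $t_l$ and on the increments of $X$ after $t_{l+1}$. Then $\max_jp_jH_l(j)$ is a maximum of affine functions of $X(t_{l+1})-X(t_l)-\xi$. Replace this variable by $Y(t_{l+1})-Y(t_l)-\xi$. Both variables are independent of the conditioning, so by Lemma 2 the expectation does not decrease. The resulting vector is $H_{l+1}$, except that coordinate $l+1$ is smaller by $\xi$. Raising that coordinate cannot decrease the maximum. ∎

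**Lemma 4.** *Under (3), for every $F$ with finite mean and every $n>0$,*
$$(a-1)\,U^{\rm mon}_n\le c\,G_{n/c}-G_n+(a+1/\lambda)P_n . \tag{4}$$

*Proof.* As a process indexed by $p$, $\mathrm{num}(\mathbf v,p)$ has the law of $\Pi(nq(p))$. Apply Lemma 3 to a finite set of rational prices that includes $0$, with $t_j=nq(p_j)$. The right side is at most $c\,\mathbb E_{n/c}R$. Now let the set increase to all nonnegative rationals. Both $\mathrm{num}(\mathbf v,\cdot)$ and $q$ are left-continuous, so monotone convergence gives
$$\mathbb E_n\sup_{p\ge0}\big[a\,p\cdot\mathrm{num}(\mathbf v,p)-(a-1)\,n\,r(p)-p\,\xi\big]\le c\,\mathbb E_{n/c}R .$$
Substitute $p=p^S(\mathbf v)$, which is independent of $\xi$. By Property 1 and (2), the left side is at least
$$a\,\mathbb E_nR-(a-1)\big(\mathbb E_nR-U^{\rm mon}_n\big)-(a+1/\lambda)P_n .$$
Finally, $c\,\mathbb E_{n/c}R-\mathbb E_nR=c\,G_{n/c}-G_n$. ∎

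The triple $(a,c,\lambda)=(\frac43,2,\frac12)$ satisfies (3), because $2\psi(2/3)<0.361$ and $\psi(1)>0.367$. It gives a bound for each market size:
$$U^{\rm mon}_n\le6\,G_{n/2}-3\,G_n+10\,P_n . \tag{5}$$

To prove the theorem, note that $G\ge0$ and $c>1$ imply
$$\int_0^\infty G_{m\tau/c}\,e^{-\tau}d\tau=c\int_0^\infty G_{m\tau}\,e^{-c\tau}d\tau\le c\,\overline G_m .$$
Averaging (4) therefore yields
$$\overline U^{\,\rm mon}_m\le\frac{c^2-1}{a-1}\,\overline G_m+\frac{a+1/\lambda}{a-1}\,\overline P_m .$$
The triple above gives the constants $9$ and $10$. Since $\psi(x)\sim x^2/2$ near zero, (3) holds for small $\lambda$ whenever $c>a^2$. Take $c=a^2+(a-1)^2$. Then $(c^2-1)/(a-1)\to4$ as $a\downarrow1$, which gives the factor $4+\epsilon$. Appendix C shows that $4$ is tight. ∎

## 4 Large Markets and the RSOP Auction

From now on, values lie in $(0,1]$.

**Definition 2.** $F$ is *smooth* if it has a bounded density $f$ and there are $\theta\in(0,1)$ and $c_0,h>0$ such that:

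1. $f$ is continuous and positive at $\theta$;
2. $r(\theta)-r(p)\ge c_0(p-\theta)^2$ for all $p\in[0,1]$;
3. $r(\theta)-r(p)\sim\frac h2(p-\theta)^2$ as $p\to\theta$.

For example, the uniform distribution is smooth, with $\theta=\frac12$ and $h=2$.

**Theorem 3.** *For distributions on $(0,1]$, the following hold as $n\to\infty$.*

1. *Worst case: $\ \sup_FU^{\rm mon}_n\sim\sup_FG_n\sim\sqrt{n/2\pi}$.*
2. *If $G_n\sim Cn^\gamma$ with $C,\gamma>0$, then*
$$\frac{U^{\rm mon}_n}{G_n}\to1+(1-2\gamma)\qquad\text{and}\qquad\liminf\frac{M^{\rm RSOP}_n}{G_n}\ge1+2^{1-\gamma}(1-2\gamma).$$
3. *If $F$ is smooth, then $G_n\sim\kappa\,(\theta^4f(\theta)^2/h)^{1/3}\,n^{1/3}$, where $\kappa=0.996\ldots$. The two constants in part 2 are then $4/3$ and $1+2^{2/3}/3=1.529\ldots$.*

Together with Theorem 1, part 1 says that the monopolistic auction is asymptotically minimax optimal among adaptive mechanisms. The proof shows that an asymptotically worst distribution is the inverse distribution of [12], $\Pr(v\ge x)=1/x$, capped at $2$ and scaled by $\frac12$.

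### 4.1 Proof of Theorem 3

We use two results from Appendix B. Below, $W$ is a standard Brownian motion. First, uniformly in $F$,
$$\mathbb E_n\sup_p\ p\cdot\mathrm{num}(\mathbf v,p)=\mathbb E\sup_p\big[nr(p)+\sqrt n\,p\,W(q(p))\big]+O(\log(2+n)), \tag{6}$$
where both suprema range over the same finite set or subinterval of $[0,1]$. Second, for bounded values, Lemma 4 has a version that also covers $a<1$.

**Lemma 5.** *Let $\hat p$ be $p^S$ or $p^M$, and let $L_n=n\big(r^*-\mathbb E_nr(\hat p(\mathbf v))\big)$. For every $a>0$ there is a constant $C_a$, independent of $F$ and $n$, such that*
$$(a-1)(G_n+L_n)\le a^2G_{n/a^2}-G_n+C_a\log(2+n).$$

By (2), $G_n+L_n=U_n^{\rm mon}$ when $\hat p=p^S$.

*Part 1.* A distribution with $r^*=\rho$ is stochastically dominated by the distribution on $[\rho,1]$ with $q(p)=\rho/p$, which also has $r^*=\rho$. Since $R$ is monotone in the bids, the latter distribution has at least as large a $G_n$.

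The process $p\,W(\rho/p)$ has covariance $\rho\min(p,p')$, so it is a Brownian motion with variance $\rho$ per unit time. By (6) and the reflection principle, the dominating distribution has
$$G_n=\sqrt{2\rho(1-\rho)n/\pi}+O(\log(2+n)).$$
Maximizing at $\rho=\frac12$ gives $\sup_FG_n=\sqrt{n/2\pi}+O(\log(2+n))$. For each $a>1$, Lemma 5 now gives
$$\sup_FU_n^{\rm mon}\le\frac a{a-1}\sqrt{n/2\pi}+O_a(\log(2+n)).$$
Let $n\to\infty$ and then $a\to\infty$. The reverse inequality $U_n^{\rm mon}\ge G_n$ follows from (2).

*Part 2.* Divide the inequality of Lemma 5 by $(a-1)G_n$. For $a>1$, the upper limit of $(G_n+L_n)/G_n$ is at most $(a^{2-2\gamma}-1)/(a-1)$. For $a<1$, the lower limit is at least the same expression. Letting $a\to1$ gives $L_n/G_n\to1-2\gamma$ for both choices of $\hat p$. The choice $\hat p=p^S$ proves the first statement.

The two halves in RSOP are independent markets of size $n/2$. Its expected revenue is therefore $n\,\mathbb E_{n/2}\,r(p^M)=nr^*-2L_{n/2}$, with $\hat p=p^M$. By Lemma 1, $M_n^{\rm RSOP}\ge G_n+2L_{n/2}$. The second statement follows because $G_{n/2}\sim2^{-\gamma}G_n$.

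*Part 3* is Claim 2 in Appendix B. ∎

## 5 Burning and a Limited Number of Fake Bids

Flooding is impossible if the block size is capped. It is also costly if some of the fees are withheld from the miner, as [12] suggest for RSOP. In this section a mechanism may burn an amount $\beta\ge0$, which depends on the bids and the coins and is at most the total payment. The revenue $\mathrm{Rev}_n$ is now net of burning, and a cheating miner receives the real users' payments minus $\beta$. The proof of (1) still shows that the *shortfall*
$$\Lambda_n(F)\equiv(nr^*-\mathrm{Rev}_n)+U_n$$
is nonnegative. It is the revenue lost, relative to the best posted price, once the users' discounts are deducted.

A *smooth family* is a set of smooth distributions $F_t$, indexed by their optimal price $t$ in an open interval. We require a common constant $c_0$ in Definition 2, and a constant $C_0$ such that the densities satisfy
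$$f_t\le C_0,\qquad|f_t-f_{t'}|\le C_0\,|t-t'|\,f_t\qquad\text{for all }t,t'.$$

**Example 2.** Consider the densities $1+\eta(2x-1)$ with $|\eta|<\frac14$. Here $r''\le-1$ and the optimal price is a bi-Lipschitz function of $\eta$, so they form a smooth family. The mean value is $\frac12+\frac\eta6$. Offer each user the optimal price for the $\eta$ estimated from the average of the other bids, clipped to $[-\frac14,\frac14]$. This mechanism is truthful and its price has mean squared error $O(1/n)$. Hence $\Lambda_n=O(1)$.

The next theorem shows that an untrusted miner can exploit any mechanism that prices this accurately.

**Theorem 4.** *Fix a smooth family, a member $F_\theta$, and $\epsilon>0$. For each $n$ in a sequence tending to infinity, take any mechanism, possibly with burning. Allow the miner only to add at most $2\epsilon n$ fake bids. If*
$$\sup_t\Lambda_{(1+\epsilon)n}(F_t)=o(n^{1/3}),$$
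*then $U_n(F_\theta)+M_n(F_\theta)\ge(1-o(1))\,G_n(F_\theta)$.*

**Corollary 1.** *In this setting there is $c_1>0$ such that, for all large $n$, every mechanism satisfies*
$$\sup_t\Lambda_{(1+\epsilon)n}(F_t)+U_n(F_\theta)+M_n(F_\theta)\ge c_1n^{1/3}.$$
*For the monopolistic auction, the left side is $O(n^{1/3})$.*

*Proof.* A sequence of mechanisms with left side $o(n^{1/3})$ would contradict Theorems 3 and 4. The monopolistic auction has $M_n=0$ and $\Lambda_n\le U_n$. Now use (5) and the uniform bound $G_n=O(n^{1/3})$ of Claim 2. ∎

### 5.1 Proof of Theorem 4

Fix $u\in\mathbb R$, and put $t=p_u\equiv\theta+un^{-1/3}$ and $N=(1+\epsilon)n$. Let $\mathbf v$ be a market of size $n$ from $F_\theta$. Let the fake bids $\mathbf z$ be an independent Poisson process with intensity $Nf_t-nf_\theta$. For large $n$ this intensity is at least $\frac\epsilon2nf_\theta$, and its total mass is $\epsilon n$. Then $\mathbf w=\mathbf v+\mathbf z$ is exactly a market of size $N$ from $F_t$.

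Define the pricing error and its average over the fake bids:
$$e(x,\mathbf w)\equiv y(x,\mathbf w)-t\,\mathbf 1\{x\ge t\},\qquad \bar e(x,\mathbf v)\equiv\mathbb E_{\mathbf z}\,e(x,\mathbf v+\mathbf z).$$
Note that $|e|\le1$. Given $\mathbf v$, the miner's expected payoff $T_u(\mathbf v)$ from adding $\mathbf z$ satisfies
$$T_u(\mathbf v)\ge t\cdot\mathrm{num}(\mathbf v,t)+\sum_i\bar e(v_i,\mathbf v_{-i})-\mathbb E[\beta\mid\mathbf v]. \tag{7}$$
The miner will choose $u$ after seeing $\mathbf v$. We must therefore bound the error terms in absolute value, and not only on average.

**Lemma 6.** *The last two terms in (7) have expected absolute value $o(n^{1/3})$.*

*Proof.* Let $r_t$ be the revenue curve of $F_t$, and let $s'=\min(s,1)$. Define
$$\ell(\mathbf w)\equiv-\int e(x,\mathbf w)\,dF_t(x)=\mathbb E_\omega[r_t(t)-r_t(s')]+\int(y^+-y)\,dF_t .$$
Both terms on the right are nonnegative, and the first is at least $c_0\,\mathbb E_\omega(s'-t)^2$. By the Mecke formula, $\Lambda_N(F_t)=N\,\mathbb E\ell+\mathbb E\beta$. Hence $\mathbb E\beta=o(n^{1/3})$, as claimed, and $\mathbb E\ell=o(n^{-2/3})$.

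Since $f_t\le C_0$,
$$\int|e|\,dF_t\le\ell+(1+C_0)\,\mathbb E_\omega|s'-t|\le\ell+(1+C_0)\sqrt{\ell/c_0}.$$
So $\mathbb E\int|e|\,dF_t=o(n^{-1/3})$. Passing from $F_t$ to $F_\theta$, we get
$$\mathbb E\,\Big|\,n\!\int\bar e(x,\mathbf v)\,dF_\theta(x)\Big|\le n\,\mathbb E\ell+nC_0|t-\theta|\ \mathbb E\!\int|e|\,dF_t=o(n^{1/3}).$$
The randomness of the fake bids keeps the sum close to this integral. By Claim 3 in Appendix D,
$$\mathbb E\Big(\sum_i\bar e(v_i,\mathbf v_{-i})-n\!\int\bar e(x,\mathbf v)\,dF_\theta(x)\Big)^2\le\Big(1+\frac2\epsilon\Big)\,n\,\mathbb E\!\int e^2dF_\theta=o(n^{2/3}),$$
where we used $e^2\le|e|$ and $f_\theta\le2f_t$ for large $n$. The last two displays prove the lemma. ∎

Now fix a finite set $S\subset\mathbb R$ that contains $0$. The miner chooses the $u\in S$ that maximizes $T_u(\mathbf v)$ and draws $\mathbf z$. If $\mathbf z$ has more than $2\epsilon n$ bids, she behaves honestly instead. This has exponentially small probability given $\mathbf v$, and it costs her at most the number of real users. By Lemma 6,
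$$\mathbb E_n\widehat R\ge\mathbb E_n\max_{u\in S}\ p_u\cdot\mathrm{num}(\mathbf v,p_u)-o(n^{1/3}).$$
Since $\Lambda_n\ge0$, we have $U_n+M_n\ge\mathbb E_n\widehat R-nr^*$. By Claim 2, and in its notation,
$$\liminf\frac{U_n+M_n}{G_n}\ge\frac{\Gamma(S)}{\Gamma(\mathbb R)} .$$
As $S$ increases to a dense set, the right side tends to $1$ by monotone convergence. ∎

## 6 Discussion

A mechanism that learns its price from the bids can be taught a different price by the miner. Without burning or a size cap, she can then collect the monopolistic revenue, which exceeds what a truthful mechanism earns by at least $G_n$. Either the mechanism collects this excess for her, and users can avoid it by shading, or she can collect it by cheating. The monopolistic auction takes the first route, and Theorems 2 and 3 show that it gives up little beyond what is unavoidable.

As in [12], gains are measured at the truthful profile, and a user's discount assumes that she knows the other bids. For randomized mechanisms we also let her know the coins. Our results describe these temptations and make no claim about equilibrium play.

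### 6.1 Future Work

The factors $4$ and $4/3$ are tight against mechanisms that know $F$ and may tempt the miner. We do not know whether an adaptive mechanism that never tempts the miner can beat $4/3$ on a smooth distribution.

Our lower bounds remain valid if users may also split their bids, since this can only increase their gains. It would be interesting to extend Theorem 2 to such deviations, and to study manipulability when users are patient.

## References

[1] M. Akbarpour and S. Li. Credible auctions: A trilemma. *Econometrica*, 88, 2020.

[2] A. D. Barbour. A note on the maximum size of a closed epidemic. *J. Roy. Statist. Soc. B*, 37, 1975.

[3] H. Chung and E. Shi. Foundations of transaction fee mechanism design. In *SODA*, 2023.

[4] H. E. Daniels. The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. A*, 183, 1945.

[5] R. Day and P. Milgrom. Core-selecting package auctions. *Int. J. Game Theory*, 36, 2008.

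[6] X. Deng, R. Lavi, T. Lin, Q. Qi, W. Wang, and X. Yan. A game-theoretic analysis of the empirical revenue maximization algorithm with endogenous sampling. In *NeurIPS*, 2020. arXiv:2010.05519.

[7] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[8] A. V. Goldberg, J. D. Hartline, A. R. Karlin, M. Saks, and A. Wright. Competitive auctions. *Games and Economic Behavior*, 55, 2006.

[9] S. Janson. Moments of the location of the maximum of Brownian motion with parabolic drift. *Electron. Commun. Probab.*, 18, 2013.

[10] S. Janson, G. Louchard, and A. Martin-Löf. The maximum of Brownian motion with parabolic drift. *Electron. J. Probab.*, 15, 2010. arXiv:1002.0497.

[11] J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete*, 34, 1976.

[12] R. Lavi, O. Sattath, and A. Zohar. Redesigning Bitcoin's fee market. arXiv:1709.08881, 2017.

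[13] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[14] T. Roughgarden. Transaction fee mechanism design. In *EC*, 2021.

[15] I. Segal. Optimal pricing mechanisms with unknown demand. *American Economic Review*, 93, 2003.

[16] E. Shi, H. Chung, and K. Wu. What can cryptography do for decentralized mechanism design? In *ITCS*, 2023.

[17] R. L. Smith. The asymptotic distribution of the strength of a series-parallel system with equal load-sharing. *Ann. Probab.*, 10, 1982.

[18] A. C.-C. Yao. An incentive analysis of some Bitcoin fee designs. arXiv:1811.02351, 2018.

## A The Strategic Price

*Proof of Property 1.* If $\mathbf w$ is empty, every bid wins and $p^S(\mathbf w)=0$. Otherwise, let
$$A=\{p>0:\ p\,(\mathrm{num}(\mathbf w,p)+1)\ge R(\mathbf w)\}.$$
This set contains $p^M(\mathbf w)$ and is bounded away from zero. It is closed because $\mathrm{num}(\mathbf w,\cdot)$ is upper semicontinuous. Let $s=\min A$.

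If a bid $x$ wins at price $p$, then $p\in A$, so $x\ge p\ge s$. Conversely, suppose that $x\ge s$. On $\mathbf w+x$, the price $s$ earns at least $R(\mathbf w)$, and every price above $x$ earns at most $R(\mathbf w)$. Ties favor the lower price, so $x$ wins. In particular the bid $s$ wins and pays $s$. Thus $p^S(\mathbf w)=s$, and all three statements follow. ∎

## B Gaussian Approximation

Here $F$ is a distribution on $(0,1]$. We use the Komlós–Major–Tusnády theorem [11] in the following form; see [7, Section 7.5]. There is an absolute constant $C$ such that, for every $n>0$, a unit-rate Poisson process $\Pi$ and a standard Brownian motion $W$ can be coupled so that
$$\mathbb E\sup_{0\le x\le1}\big|\Pi(nx)-nx-\sqrt n\,W(x)\big|\le C\log(2+n).$$

**Claim 1.** *For every $a>0$, with suprema over any finite set or subinterval of $[0,1]$,*
$$\Big|\,\mathbb E_n\sup_p\big[ap\cdot\mathrm{num}(\mathbf v,p)+(1-a)nr(p)\big]-\mathbb E\sup_p\big[nr(p)+a\sqrt n\,pW(q(p))\big]\Big|\le Ca\log(2+n).$$

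*Proof.* Represent $\mathrm{num}(\mathbf v,p)$ as $\Pi(nq(p))$, and use the coupling and $p\le1$. ∎

The case $a=1$ is Eq. (6).

*Proof of Lemma 5.* Take suprema over $[0,1]$. The Gaussian expectation in Claim 1 is $a^2$ times the Gaussian expectation in (6) for market size $n/a^2$. Therefore
$$\mathbb E_n\sup_p\big[ap\cdot\mathrm{num}(\mathbf v,p)+(1-a)nr(p)\big]\le nr^*+a^2G_{n/a^2}+O_a(\log(2+n)).$$
Both choices of $\hat p$ satisfy $\hat p\cdot\mathrm{num}(\mathbf v,\hat p)\ge R(\mathbf v)-1$. Substituting $p=\hat p$, the left side is at least
$$a(nr^*+G_n-1)+(1-a)(nr^*-L_n).$$
Rearranging proves the lemma. ∎

**Claim 2.** *Let $F$ be smooth, and let $S$ be $\mathbb R$ or a finite set containing $0$. Let $p_u=\theta+un^{-1/3}$, and let $B$ be a two-sided Brownian motion. Then*
$$n^{-1/3}\Big(\mathbb E_n\sup_{u\in S,\ p_u\in[0,1]}p_u\cdot\mathrm{num}(\mathbf v,p_u)-nr^*\Big)\ \to\ \Gamma(S)\equiv\mathbb E\sup_{u\in S}\Big[\theta B(f(\theta)u)-\frac h2u^2\Big].$$
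*In particular, $n^{-1/3}G_n\to\Gamma(\mathbb R)=\kappa\,(\theta^4f(\theta)^2/h)^{1/3}$. Moreover, for $n\ge1$, $n^{-1/3}G_n$ is bounded in terms of $c_0$ and $\|f\|_\infty$ alone.*

*Proof.* Apply (6), extend $W$ to the whole line, and subtract the mean-zero variable $\sqrt n\,\theta\,W(q(\theta))$. Up to $O(n^{-1/3}\log(2+n))$, the left side equals
$$\mathbb E\sup_u\big[p_uB(\tau_n(u))-d_n(u)+un^{-1/6}W(q(\theta))\big],$$
where
$$\tau_n(u)=n^{1/3}\big(q(\theta)-q(p_u)\big),\qquad d_n(u)=n^{2/3}\big(r^*-r(p_u)\big),$$
and $B(x)=n^{1/6}\big(W(q(\theta)-xn^{-1/3})-W(q(\theta))\big)$ is a two-sided Brownian motion.

Fix $0<\eta\le c_0/2$. The last term in the bracket is at most $\eta u^2+n^{-1/3}W(q(\theta))^2/(4\eta)$ in absolute value. So up to $n^{-1/3}/(4\eta)$, the expectation lies between the two values
$$\mathbb E\sup_u\big[p_uB(\tau_n(u))-d_n(u)\pm\eta u^2\big].$$
These depend only on the law of $B$, so we may use the same $B$ for all $n$. The bracket converges locally uniformly to $\theta B(f(\theta)u)-\frac h2u^2\pm\eta u^2$. It vanishes at $u=0$, and it is at most
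$$\max_{|x|\le\|f\|_\infty|u|}|B(x)|-\frac{c_0}2u^2 .$$
This envelope tends to $-\infty$ as $|u|\to\infty$ and has an integrable supremum, which gives the uniform bound. Dominated convergence, first as $n\to\infty$ and then as $\eta\to0$, gives the limit. The formula for $\Gamma(\mathbb R)$ follows by Brownian scaling, with $\kappa=\mathbb E\max_u(B(u)-u^2/2)=0.99619\ldots$ [10]. ∎

## C The Constant 4 Is Tight

Suppose that $\overline U^{\,\rm mon}_m\le A\,\overline G_m+C\,\overline P_m$ for all $F$ and $m$. We show that $A\ge4$.

Modify Example 1 so that the value $1$ has probability $\frac12-\delta$. Then $r^*=\frac12$ and $G_n=\frac12\mathbb E(N_1-N_2)_+$, where $N_1-N_2$ has mean $-2\delta n$ and variance $n$. Let $Z$ be standard normal. By the central limit theorem and uniform integrability, as $\delta\to0$,
$$\delta\,G_{x/\delta^2}\to g(x)\equiv\tfrac12\,\mathbb E(\sqrt x\,Z-2x)_+ .$$
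Also $\delta\,G_{x/\delta^2}\le\sqrt x/2$. By dominated convergence, for each $K>0$,
$$\delta\,\overline G_{K/\delta^2}\to J(K)\equiv\frac1K\int_0^\infty g(x)e^{-x/K}dx .$$

Fix $0<a<1$. Averaging Lemma 5 gives
$$(1-a)\,\overline U^{\,\rm mon}_m\ge\overline G_m-a^2\,\overline G_{m/a^2}-C_a\log(2+m).$$
Put $m=K/\delta^2$, multiply by $\delta$, and let $\delta\to0$. Since $\overline P_m\le1$, we obtain
$$(1-a)A\,J(K)\ge J(K)-a^2J(K/a^2).$$
The function $g$ is positive and integrable, so $J(K/a^2)/J(K)\to a^2$ as $K\to\infty$. Hence $A\ge(1-a^4)/(1-a)$, which tends to $4$ as $a\uparrow1$. ∎

## D A Variance Bound for Poisson Processes

**Claim 3.** *Let $\mathbf v$ and $\mathbf z$ be independent Poisson processes with finite intensity measures $\mu$ and $\nu$, where $\mu\le K\nu$. Let $e$ be bounded and measurable, and let $\bar e(x,\mathbf v)=\mathbb E_{\mathbf z}\,e(x,\mathbf v+\mathbf z)$. Then*
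$$\mathbb E\Big(\sum_i\bar e(v_i,\mathbf v_{-i})-\int\bar e(x,\mathbf v)\,d\mu(x)\Big)^2\le(1+K)\,\mathbb E\int e(x,\mathbf v+\mathbf z)^2\,d\mu(x).$$

*Proof.* Let $D(x,x')=\bar e(x,\mathbf v+x')-\bar e(x,\mathbf v)$. Expand the square and apply the Mecke formula to each sum. This gives the standard isometry for the Kabanov–Skorohod integral: the left side equals
$$\mathbb E\int\bar e(x,\mathbf v)^2\,d\mu(x)+\mathbb E\iint D(x,x')\,D(x',x)\,d\mu(x)\,d\mu(x').$$
By Jensen's inequality, the first term is at most $\mathbb E\int e^2d\mu$. By Cauchy–Schwarz and $\mu\le K\nu$, the second is at most $K\,\mathbb E\iint D(x,x')^2\,d\nu(x')\,d\mu(x)$.

Fix $x$ and $\mathbf v$, and put $g(\mathbf z)=e(x,\mathbf v+\mathbf z)$ and $V=\sum_jD(x,z_j)$. Since $D(x,x')=\mathbb E_{\mathbf z}[g(\mathbf z+x')-g(\mathbf z)]$, the Mecke formula for $\mathbf z$ gives
$$\operatorname{Cov}_{\mathbf z}(g,V)=\int D(x,x')^2\,d\nu(x')=\operatorname{Var}_{\mathbf z}V .$$
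By Cauchy–Schwarz, this common value is at most $\operatorname{Var}_{\mathbf z}g\le\mathbb E_{\mathbf z}\,g^2$. Integrating over $x$ and $\mathbf v$ bounds the second term by $K\,\mathbb E\int e^2d\mu$. ∎
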